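\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Eop}{\mathscr{E}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Iop}{\mathbb{I}}
\newcommand{\Green}{\mathcal{G}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\allowdisplaybreaks

\title{A short proof of Markussen's operator formulae\\
for functional mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markussen's operator approach to functional mixed-effects models rests
on two formulae, one for the derivatives of a smoothed curve and one
for the integral of a Green's function along the diagonal. Both are
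derived here from a single change of variables, which turns the
boundary value problem into a forward and a backward initial value
problem. The formulae appear at once in their numerically stable form,
and no representation theorem for Green's functions is used. The same
argument gives the recursions of linear complexity and determines the
orders of differentiation for which the first formula holds.
\end{abstract}

\section{Introduction} \label{secintro}

This paper gives a short and self-contained proof of the main theorem
of Markussen \cite[Theorem~2]{Markussen13}. That theorem makes
approximate likelihood inference possible in linear time for curves
observed at $N$ equidistant points $t_1,\ldots,t_N$ of an interval
$[a,b]$.

Apart from fixed and random effects, each curve is modeled in
\cite{Markussen13} as a Gaussian process observed with white noise.
Up to a scale factor the precision of the process is a differential
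operator $\Lop$. If $\Sigma$ is the covariance matrix of the sampled
process divided by the noise variance, and $\Delta=(b-a)/N$, then the
inference is based on the approximations
\begin{align*}
 \Sigma(I_N+\Sigma)^{-1}z
 &\approx\bigl\{(\Iop+\Delta\Lop)^{-1}\Eop_z(t_n)\bigr\}_{n=1,\ldots,N},\\
 \log\det(I_N+\Sigma)
 &\approx\int_0^1\int_a^b\Green_v(t,t)\,\df t\,\df v .
\end{align*}
Here $\Iop$ is the identity operator, $\Eop_z$ interpolates
$z\in\Rset^N$ linearly, and $\Green_v$ is the Green's function of
$v\Iop+\Delta\Lop$. The theorem writes the first right-hand side, and
the corresponding derivatives, as eight sums, and it writes the inner
integral in the second as eight terms. These expressions are
numerically stable in the sense that no growing exponential occurs in
them. Operator approximations for spatial data were developed in
\cite{RaketMarkussen14}. When $\Lop$ is a pure derivative, Raket
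\cite{Raket26a,Raket26b} computes the exact likelihood in linear time
by sparse matrix methods, which do not involve these formulae.

The only earlier proof known to us is the original one, which has
three stages. First, a formula for the Green's function is taken, with
corrected signs, from a theorem of Villanueva and J\'odar
\cite{VillanuevaJodar92} on matrix differential equations. Second, the
growing exponentials in this formula are cancelled by a block
inversion \cite[Proposition~2]{Markussen13}. Third, the unstable
formula is integrated against $\Eop_z$ and the cancellation is
repeated for the resulting sums, while the diagonal of the Green's
function is stabilized by a further rearrangement.

We replace the cited theorem and all the cancellations by one
substitution. The boundary conditions are built into the unknown
function before anything is integrated, by means of a block matrix
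$K(t)$ satisfying $K'=JK-KJ$, where $J$ is the diagonal matrix of
characteristic roots. What is left is a set of uncoupled scalar
equations of first order, each to be solved in its stable direction.
The two long coefficient vectors $\phi_\mu$ and $\psi_\mu$ of
\cite{Markussen13} turn out merely to undo the substitution.

The principle behind this is classical. It is the transfer of boundary
conditions, or double sweep, of numerical analysis; see
\cite{Abramov61,AscherMattheijRussell95,Taufer04}. The off-diagonal
blocks of $K$ are the reflection matrices of invariant imbedding
\cite{BellmanWing75}, and the two-filter smoother
\cite{FraserPotter69} is a statistical relative. Constructing a
Green's function by integrating a first-order system in both
directions is also standard; see, for example,
\cite[Section~2.2]{OstenssonYafaev11}. Our contribution is the
observation that the transfer is explicit in the eigenbasis of the
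companion matrix and produces Markussen's formulae term by term. The
elementary integrals and the final expansion into eight terms are
those of \cite{Markussen13}.

Section~\ref{secsetting} fixes the assumptions and the notation.
Section~\ref{sectransfer} carries out the substitution and proves the
theorem. Section~\ref{secalgorithm} shows that the formulae can be
evaluated in linear time.

\section{The operator and its boundary conditions} \label{secsetting}

This section recalls the objects that enter the statement in
\cite{Markussen13}. Let $k\ge1$, let $a_i,b_i\in\{i-1,2k-i\}$ for
$i=1,\ldots,k$, and consider an operator
\[
 \Lop_*=\sum_{i=0}^{2k}\alpha_i\partial_t^i,
 \qquad \alpha_i\in\Rset,\quad \alpha=\alpha_{2k}\neq0,
\]
on the space $\mathcal H$ of functions
$\theta\in\mathcal C^{2k}([a,b];\Rset)$ with
$\theta^{(a_i)}(a)=\theta^{(b_i)}(b)=0$ for all $i$. In terms of
$\Theta=(\theta,\theta',\ldots,\theta^{(2k-1)})^\top$ these conditions
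read $F_a\Theta(a)=F_b\Theta(b)=0$, where $F_a=\{1_{j-1=a_i}\}_{i,j}$
and $F_b=\{1_{j-1=b_i}\}_{i,j}$ are $k\times2k$ matrices. The
hypothesis of the theorem is the following.
\begin{itemize}
\item[(A)] The polynomial $\sum_i\alpha_ix^i$ has $2k$ distinct roots
$\eta_1^\pm,\ldots,\eta_k^\pm$ with
$\operatorname{Re}\eta_i^-\le0\le\operatorname{Re}\eta_i^+$.
\end{itemize}
Put $J_\pm=\diag(\eta_1^\pm,\ldots,\eta_k^\pm)$ and
$J=\diag(J_-,J_+)$. Let $v_1$ and $\bar v_1$ be rows of $k$ and $2k$
ones, and let $v_2=(0,\ldots,0,1)^\top\in\Rset^{2k}$. The Vandermonde
matrix $W$ with rows $\bar v_1J^\mu$, $\mu=0,\ldots,2k-1$, is
invertible by (A). We write
\[
 W=(W_-\ \ W_+),\qquad w=W^{-1}v_2=\binom{v_-}{v_+},\qquad
 E_-(r)=\e^{rJ_-},\qquad E_+(r)=\e^{-rJ_+},
\]
with $W_\pm\in\Cset^{2k\times k}$ and $v_\pm\in\Cset^k$. For $r\ge0$
the entries of $E_\pm(r)$ have modulus at most one. With $\ell=b-a$,
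define
\begin{equation} \label{eqinverses}
\begin{aligned}
 R_a&=(F_aW_-)^{-1}F_aW_+, &\qquad S&=R_aE_+(\ell)R_b,\\
 R_b&=(F_bW_+)^{-1}F_bW_-, & B&=S\bigl(I_k-E_-(\ell)S\bigr)^{-1}.
\end{aligned}
\end{equation}
Finally, for $t\in[a,b]$ and integers $\mu\ge0$, put
\[
 P(t)=E_-(t-a)R_aE_+(t-a),\qquad Q(t)=E_+(b-t)R_bE_-(b-t),
\]
so that the row vectors $\phi_\mu(t)$ and $\psi_\mu(t)$ of
\cite{Markussen13} are
\begin{equation} \label{eqphipsi}
\begin{aligned}
 \phi_\mu&=\alpha^{-1}v_1(J_-^\mu-J_+^\mu Q)(I_k-PQ)^{-1},\\
 \psi_\mu&=\alpha^{-1}v_1(J_+^\mu-J_-^\mu P)(I_k-QP)^{-1}.
\end{aligned}
\end{equation}
As is done tacitly in \cite{Markussen13}, we assume that these
expressions are defined.
\begin{itemize}
\item[(B)] The three inverses in \eqref{eqinverses} exist.
\end{itemize}
Since $PQ=E_-(t-a)SE_-(b-t)$ and $\det(I_k-XX')=\det(I_k-X'X)$, the
matrices $I_k-PQ$, $I_k-QP$ and $I_k-E_-(\ell)S$ have the same
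determinant. Thus (B) is exactly what is needed to write down either
part of the theorem.

\section{Transfer of the boundary conditions} \label{sectransfer}

We first solve $\Lop_*\theta=f$ for an arbitrary continuous right-hand
side.

\begin{prop} \label{proptransfer}
Assume \textup{(A)} and \textup{(B)}. For each
$f\in\mathcal C([a,b];\Rset)$ there is exactly one
$\theta\in\mathcal H$ with $\Lop_*\theta=f$. It satisfies
$\theta^{(\mu)}=\phi_\mu p-\psi_\mu q$ for $\mu=0,\ldots,2k-1$, where
\begin{equation} \label{eqpq}
\begin{aligned}
 p(t)&=\int_a^t\bigl(E_-(t-s)v_-+E_-(t-a)R_aE_+(s-a)v_+\bigr)f(s)\,\df s,\\
 q(t)&=\int_t^b\bigl(E_+(s-t)v_++E_+(b-t)R_bE_-(b-s)v_-\bigr)f(s)\,\df s.
\end{aligned}
\end{equation}
In particular, $\Lop_*^{-1}$ has a continuous kernel $\Green_*$, and
$\Green_*(t,t)=\phi_0(t)(v_-+P(t)v_+)$.
\end{prop}

\begin{proof}
The equation $\Lop_*\theta=f$ is equivalent to
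$\Theta'=C\Theta+\alpha^{-1}v_2f$, where $C$ is the companion matrix.
The columns of $W$ are eigenvectors of $C$, that is, $CW=WJ$. For
$Y=\binom{Y_-}{Y_+}=\alpha W^{-1}\Theta$ the boundary value problem
therefore becomes
\begin{equation} \label{eqsystem}
 Y'=JY+wf,\qquad Y_-(a)+R_aY_+(a)=0,\qquad R_bY_-(b)+Y_+(b)=0.
\end{equation}
Consider the following matrix function, whose inverse is checked by
multiplication:
\[
 K=\begin{pmatrix}I_k&P\\Q&I_k\end{pmatrix},\qquad
 K^{-1}=\begin{pmatrix}I_k&-P\\-Q&I_k\end{pmatrix}
 \begin{pmatrix}(I_k-PQ)^{-1}&0\\0&(I_k-QP)^{-1}\end{pmatrix}.
\]
From $P'=J_-P-PJ_+$ and $Q'=J_+Q-QJ_-$ we get $K'=JK-KJ$, and hence
$(KY)'-JKY=K(Y'-JY)$. Moreover, $P(a)=R_a$ and $Q(b)=R_b$. So the
substitution $KY=\binom{p}{-q}$ makes \eqref{eqsystem} equivalent to
\begin{align*}
 p'&=J_-p+(v_-+Pv_+)f, & p(a)&=0,\\
 q'&=J_+q-(v_++Qv_-)f, & q(b)&=0.
\end{align*}
The unique solutions of these initial value problems are
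\eqref{eqpq}. Thus there is exactly one complex solution $\theta$, and
it is real because its conjugate is also a solution. By
\eqref{eqphipsi},
\begin{equation} \label{eqrow}
 (\phi_\mu\ \ \psi_\mu)=\alpha^{-1}\bar v_1J^\mu K^{-1},
 \qquad\text{so that}\qquad
 \phi_\mu p-\psi_\mu q=\alpha^{-1}\bar v_1J^\mu Y.
\end{equation}
For $\mu\le2k-1$ this is the entry $\theta^{(\mu)}$ of
$\Theta=\alpha^{-1}WY$.

The case $\mu=0$ exhibits the kernel $\Green_*(t,s)$. Its limits on
the diagonal from $s<t$ and from $s>t$ are $\phi_0(v_-+Pv_+)$ and
$-\psi_0(v_++Qv_-)$. They differ by
$(\phi_0\ \ \psi_0)Kw=\alpha^{-1}\bar v_1w$, which vanishes because
$\bar v_1w$ is the first entry of $Ww=v_2$.
\end{proof}

\subsection{Evaluation of the integrals} \label{secevaluation}

It remains to integrate exponentials. Let $\Delta=\ell/N$, let
$t_n=a+(n-\frac12)\Delta$ for $n=1,\ldots,N$, and put $t_0=a$,
$t_{N+1}=b$. For $z\in\Rset^N$, the function $\Eop_z$ takes the value
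$z_n$ at $t_n$, is affine on each cell $[t_j,t_{j+1}]$, and is
constant on the two end cells. We need four elementary integrals:
\begin{align*}
 g(x)&=\int_0^{\Delta/2}\e^{rx}\,\df r=\frac{\e^{\Delta x/2}-1}{x},\\
 g_0(x)&=\int_0^\Delta\frac r\Delta\,\e^{rx}\,\df r
   =\frac{1-(1-\Delta x)\e^{\Delta x}}{\Delta x^2},\\
 g_1(x)&=\int_0^\Delta\Bigl(1-\frac r\Delta\Bigr)\e^{rx}\,\df r
   =\frac{\e^{\Delta x}-1-\Delta x}{\Delta x^2},\\
 h(x,x')&=\frac1\Delta\int_a^b\e^{(t-a)x+(b-t)x'}\,\df t
   =\frac{\e^{\ell x}-\e^{\ell x'}}{\Delta(x-x')}=h(x',x).
\end{align*}
Where a denominator vanishes the value is that of the integral; in
particular, $h(x,x)=N\e^{\ell x}$. With indices $i,j=1,\ldots,k$, the
column vectors and matrices used in \cite{Markussen13} are
\begin{align*}
 \xi_-&=\{g(\eta_i^-)\}_i, & \xi_-^0&=\{g_0(\eta_i^-)\}_i, &
 \xi_-^1&=\{g_1(\eta_i^-)\}_i,\\
 \xi_+&=\{g(-\eta_i^+)\}_i, & \xi_+^0&=\{g_1(-\eta_i^+)\}_i, &
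 \xi_+^1&=\{g_0(-\eta_i^+)\}_i,
\end{align*}
and
\begin{align*}
 A_{--}&=\{h(\eta_i^-,\eta_j^-)\}_{i,j}, &
 A_{-+}&=\{h(0,\eta_i^--\eta_j^+)\}_{i,j},\\
 A_{++}&=\{h(-\eta_i^+,-\eta_j^+)\}_{i,j}, &
 A_{+-}&=\{h(0,\eta_j^--\eta_i^+)\}_{i,j}.
\end{align*}
The symbol $\odot$ stands for the entrywise product, which binds less
tightly than the matrix product. For $j=1,\ldots,N$ we abbreviate
\[
 \rho_j^\pm=v_\pm\odot(1_{j<N}\xi_\pm^0+1_{j=N}\xi_\pm),\qquad
 \lambda_j^\pm=v_\pm\odot(1_{j=1}\xi_\pm+1_{j>1}\xi_\pm^1).
\]
These will be the weights of $z_j$ in the cells to the right and to
the left of $t_j$. The sums and terms below are listed in the same
order as in \cite{Markussen13}.

\begin{theo}[{Markussen \cite[Theorem~2]{Markussen13}}] \label{thmmain}
Let $\Lop$ be a differential operator of order $2k$ on $\mathcal H$
with constant real coefficients and leading coefficient $\tau\neq0$.

\textup{(i)} If $\Lop_*=\Iop+\Delta\Lop$ satisfies \textup{(A)} and
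\textup{(B)}, then for $z\in\Rset^N$, $1\le n\le N$ and
$0\le\mu\le2k-1$ the derivative
$\partial_t^\mu(\Iop+\Delta\Lop)^{-1}\Eop_z(t_n)$ equals
\begin{equation} \label{eqsums}
\begin{aligned}
 &\phi_\mu(t_n)\Bigl[\,\sum_{j<n}E_-(t_n-t_{j+1})\rho_j^-z_j
   +\sum_{j\le n}E_-(t_n-t_j)\lambda_j^-z_j\Bigr]\\
 &-\psi_\mu(t_n)\Bigl[\,\sum_{j\ge n}E_+(t_j-t_n)\rho_j^+z_j
   +\sum_{j>n}E_+(t_{j-1}-t_n)\lambda_j^+z_j\Bigr]\\
 &+\phi_\mu(t_n)E_-(t_n-a)R_a\Bigl[\,\sum_{j<n}E_+(t_j-a)\rho_j^+z_j
   +\sum_{j\le n}E_+(t_{j-1}-a)\lambda_j^+z_j\Bigr]\\
 &-\psi_\mu(t_n)E_+(b-t_n)R_b\Bigl[\,\sum_{j\ge n}E_-(b-t_{j+1})\rho_j^-z_j
   +\sum_{j>n}E_-(b-t_j)\lambda_j^-z_j\Bigr],
\end{aligned}
\end{equation}
where $j$ ranges within $\{1,\ldots,N\}$.

\textup{(ii)} If $v\in[0,1]$ and $\Lop_*=v\Iop+\Delta\Lop$ satisfies
\textup{(A)} and \textup{(B)}, then
$\int_a^b\Green_*(t,t)\,\df t=\mathrm{I}+\cdots+\mathrm{VIII}$, where
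\begin{align*}
 \mathrm{I}&=N\tau^{-1}v_1v_-,\\
 \mathrm{II}&=\tau^{-1}v_1(R_a\odot A_{-+})v_+,\\
 \mathrm{III}&=-\tau^{-1}v_1(R_b\odot A_{+-})v_-,\\
 \mathrm{IV}&=-\tau^{-1}v_1\bigl(R_bE_-(\ell)R_a\odot A_{++}\bigr)v_+,\\
 \mathrm{V}&=\tau^{-1}v_1(B\odot A_{--})v_-,\\
 \mathrm{VI}&=\tau^{-1}v_1\bigl(BE_-(\ell)R_a\odot A_{-+}\bigr)v_+,\\
 \mathrm{VII}&=-\tau^{-1}v_1\bigl(R_bE_-(\ell)B\odot A_{+-}\bigr)v_-,\\
 \mathrm{VIII}&=-\tau^{-1}v_1\bigl(R_bE_-(\ell)BE_-(\ell)R_a
   \odot A_{++}\bigr)v_+.
\end{align*}
\end{theo}

\begin{proof}
(i) Apply Proposition~\ref{proptransfer} with $f=\Eop_z$, and for
$j=0,\ldots,N$ put
\[
 c_j^-=\int_{t_j}^{t_{j+1}}E_-(t_{j+1}-s)v_-f(s)\,\df s,\qquad
 c_j^+=\int_{t_j}^{t_{j+1}}E_+(s-t_j)v_+f(s)\,\df s.
\]
On the end cells, which have length $\Delta/2$, the function $f$
equals $z_1$ and $z_N$, respectively. On the other cells
$f(s)=z_j(t_{j+1}-s)/\Delta+z_{j+1}(s-t_j)/\Delta$. Taking
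$r=t_{j+1}-s$ in $c_j^-$ and $r=s-t_j$ in $c_j^+$, we recognize the
integrals $g$, $g_0$, $g_1$ and obtain
\begin{equation} \label{eqcell}
 c_j^\pm=\rho_j^\pm z_j+\lambda_{j+1}^\pm z_{j+1},
\end{equation}
where the first term is absent for $j=0$ and the second for $j=N$.
Splitting \eqref{eqpq} into cells gives
\begin{equation} \label{eqsplit}
\begin{aligned}
 p(t_n)&=\sum_{j=0}^{n-1}\bigl(E_-(t_n-t_{j+1})c_j^-
   +E_-(t_n-a)R_aE_+(t_j-a)c_j^+\bigr),\\
 q(t_n)&=\sum_{j=n}^{N}\bigl(E_+(t_j-t_n)c_j^+
   +E_+(b-t_n)R_bE_-(b-t_{j+1})c_j^-\bigr).
\end{aligned}
\end{equation}
With \eqref{eqcell} inserted,
$\phi_\mu(t_n)p(t_n)-\psi_\mu(t_n)q(t_n)$ is the expression
\eqref{eqsums}.

(ii) Put $T(t)=E_-(t-a)BE_-(b-t)$. The definition of $B$ gives
\[
 (I_k+T)(I_k-PQ)
 =I_k+E_-(t-a)\bigl(B-S-BE_-(\ell)S\bigr)E_-(b-t)=I_k.
\]
Since $\alpha=\Delta\tau$, Proposition~\ref{proptransfer} yields
\begin{align*}
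 \Delta\tau\,\Green_*(t,t)&=v_1(I_k-Q)(I_k+T)(v_-+Pv_+)\\
 &=v_1\bigl(v_-+Pv_+-Qv_--QPv_++Tv_-+TPv_+-QTv_--QTPv_+\bigr).
\end{align*}
Divide by $\Delta\tau$ and integrate. The first term gives
$\mathrm{I}$. In the products $QP$, $TP$, $QT$, $QTP$, neighboring
exponentials combine to $E_-(b-t)E_-(t-a)=E_-(\ell)$. Each of the seven
remaining matrices is therefore a constant matrix $X$ between two
diagonal exponentials, and the formula for $h$ integrates it entry by
entry:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l|l}
 \text{matrices}&\text{form}&X&\Delta^{-1}\int_a^b\cdot\,\df t\\ \hline
 P,\ TP&E_-(t-a)XE_+(t-a)&R_a,\ \ BE_-(\ell)R_a&X\odot A_{-+}\\
 Q,\ QT&E_+(b-t)XE_-(b-t)&R_b,\ \ R_bE_-(\ell)B&X\odot A_{+-}\\
 QP&E_+(b-t)XE_+(t-a)&R_bE_-(\ell)R_a&X\odot A_{++}\\
 T&E_-(t-a)XE_-(b-t)&B&X\odot A_{--}\\
 QTP&E_+(b-t)XE_+(t-a)&R_bE_-(\ell)BE_-(\ell)R_a&X\odot A_{++}
\end{array}
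\]
This gives the terms $\mathrm{II},\ldots,\mathrm{VIII}$.
\end{proof}

\begin{remark}
No range for $\mu$ is given in \cite[Theorem~2]{Markussen13}, and the
application there needs only $\mu\le k$. The bound $\mu\le2k-1$ cannot
be dropped, and the proof shows what holds beyond it. For every $\mu$
the expression \eqref{eqsums} is the value at $t_n$ of
$D_\mu=\phi_\mu p-\psi_\mu q$. By \eqref{eqsystem} and \eqref{eqrow},
$D_\mu'=D_{\mu+1}+\gamma_\mu\Eop_z$ with
$\gamma_\mu=\alpha^{-1}\bar v_1J^\mu w$, and $Ww=v_2$ gives
$\gamma_{2k-2}=0$ and $\gamma_{2k-1}=\alpha^{-1}$. As $\Eop_z''=0$
inside the cells, induction from $\theta^{(2k-1)}=D_{2k-1}$ gives the
one-sided limits
\[
 \theta^{(\mu)}(t_n\pm)=D_\mu(t_n)+\gamma_{\mu-1}z_n
   +\gamma_{\mu-2}\Eop_z'(t_n\pm),\qquad\mu\ge2k,
\]
for $\theta=(\Iop+\Delta\Lop)^{-1}\Eop_z$. Thus $z_n/(\Delta\tau)$
must be added to \eqref{eqsums} when $\mu=2k$, and the derivative of
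order $2k+1$ does not exist at a corner of $\Eop_z$.
\end{remark}

The theorem is stated in \cite{Markussen13} for $\tau>0$. We have
allowed both signs, so that the following basic case is included.

\begin{example}
Brownian motion corresponds to $\Lop=-\partial_t^2$ with
$\theta(a)=\theta'(b)=0$. For $v>0$ put $\kappa=\sqrt{v/\Delta}$ and
$d=\e^{-\kappa\ell}$. Then $\tau=-1$, $\eta_1^\pm=\pm\kappa$,
$v_\pm=\pm1/(2\kappa)$, $R_a=1$, $R_b=-1$ and $B=-d/(1+d^2)$. We find
$\mathrm{II}+\mathrm{III}=\mathrm{VI}+\mathrm{VII}=0$, and the other
four terms give
\[
 \int_a^b\Green_*(t,t)\,\df t
 =\frac N{2\kappa}\Bigl(1-d^2-\frac{d^2}{1+d^2}+\frac{d^4}{1+d^2}\Bigr)
 =\frac N{2\kappa}\tanh(\kappa\ell),
\]
in agreement with the value of this integral in \cite{Markussen13}.
\end{example}

\section{Computation in linear time} \label{secalgorithm}

The two initial value problems also provide the algorithm. Write
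$\delta_j=t_{j+1}-t_j$. Starting from $p(t_0)=0$ and $q(t_{N+1})=0$,
the sums \eqref{eqsplit} are generated by
\begin{align*}
 p(t_{j+1})&=E_-(\delta_j)\bigl(p(t_j)+P(t_j)c_j^+\bigr)+c_j^-,
   & j&=0,\ldots,N-1,\\
 q(t_j)&=E_+(\delta_j)\bigl(q(t_{j+1})+Q(t_{j+1})c_j^-\bigr)+c_j^+,
   & j&=N,\ldots,1,
\end{align*}
with $c_j^\pm$ given by \eqref{eqcell}. These recursions do not depend
on $\mu$. For fixed $k$, one pass in each direction therefore gives
all the derivatives $\phi_\mu(t_n)p(t_n)-\psi_\mu(t_n)q(t_n)$ in
Theorem~\ref{thmmain}(i) with $\mathrm O(N)$ operations, and the cost
of Theorem~\ref{thmmain}(ii) does not depend on $N$. Every exponential
is of the form $E_\pm(r)$ with $r\ge0$. This is the stability property
asserted in \cite{Markussen13}, and it is the only place where the
signs of the real parts in (A) are used.

\end{document}
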